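# Limits of online preemptive scheduling on jobs with exponential penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online preemptive scheduling on one unit-speed machine, where a job with flow time $F_j$ pays $s_jx^{F_j}$. Time is discrete, the base $x\ge2$ is common to all jobs, and the starting penalties $s_j>0$ are arbitrary. Tang, Sheriff and Wang gave the competitive ratio $2+\frac1{x-1}$ for this problem. We show that as $x\to\infty$ the best deterministic ratio is $1+\frac1x+\frac1{x^3}+O(x^{-4})$, and the best randomized ratio against an oblivious adversary is $1+\frac1{ex}+O(x^{-2})$. Both lower bounds are explicit for every $x\ge2$. If processing times are hidden, the best ratio is exactly $\frac{x}{x-1}$, with or without randomness.

## 1 Introduction

An interactive task can absorb a short delay, but each further delay hurts more than the last. Tang, Sheriff and Wang [1] model this with penalties that grow exponentially while a job waits. They single out the finding that, when every penalty is exponential, a scheduler can be constant-competitive without a faster machine. They also suggest that their bounds can be sharpened. We ask how small this constant can be.

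Job $j$ has an integer release time $r_j\ge0$, an integer length $p_j\ge1$ and a real starting penalty $s_j>0$. The machine may preempt at integer times, and the cost is $\sum_j s_jx^{C_j-r_j}$, where $C_j$ is the completion time. An online algorithm learns of a job at its release. Our bounds on the best competitive ratio are as follows.

| Algorithms | Lower bound for all $x\ge2$ | Upper bound |
|---|---|---|
| Lengths hidden, deterministic or randomized | $\frac{x}{x-1}$ | $\frac{x}{x-1}$ |
| Lengths known, deterministic | $1+\frac1x+\frac1{x^3+x^2+x}$ | $1+\frac1x+\frac1{x^3}+O(x^{-4})$ |
| Lengths known, randomized | $\left(1-\frac1x(1-\frac1x)^x\right)^{-1}$ | $1+\frac1{ex}+O(x^{-2})$ |

In each row the bounds agree up to the error term shown. Neither randomness nor knowledge of the lengths reduces the leading loss $1/x$ on its own, but together they divide it by $e$. We also show that the exponential form of Smith's rule has an unbounded ratio.

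The bounds for known lengths come from one dilemma. A job is almost finished when a slightly more urgent long job arrives. Finishing the old job looks cheap, but repeating this choice moves the backlog onto ever more expensive jobs. Interrupting it eventually forces two completions close together, and both are paid at nearly full price.

## 2 Related Works

### 2.1 Online Variable-Weight Scheduling with Linear and Exponential Penalties

The closest work is [1], which allows both linear and exponential jobs. On exponential jobs, its algorithm runs the job whose penalty would be largest if that job were run to completion immediately. Its stated ratio $\frac{2x-1}{x-1}$ is the best earlier bound we know for this problem, and we know of no earlier nontrivial lower bound for arbitrary algorithms. We treat only exponential jobs and do not rely on the proofs in [1]. Work on general cost functions [2, 3] uses speed augmentation.

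### 2.2 WSRPT for Weighted Completion Time Scheduling

For the linear objective $\sum_jw_jC_j$, Jamalabadi and Schwiegelshohn [4] give the ratio $1.2259$ for Smith's rule with remaining lengths. They also give the lower bound $1.1038$ for all deterministic algorithms. The exponential analogue of Smith's rule goes back to Rothkopf [5] and is considered and set aside in [1]. Section 3.2 shows that it has no constant guarantee.

Several of our tools are standard. Nested busy periods appear in [6, 7], and streams that preserve a backlog appear in lower bounds for weighted flow time [8]. Memoryless lengths are used in [9], and randomly shifted geometric grids in [10]. Our random threshold is a variant of the one for ski rental [11], and our randomized lower bounds use Yao's averaging argument [12].

## 3 Description & Analysis

Throughout, let
$$q=\frac1x,\qquad g=\frac1{1-q},\qquad w_j=s_jx^{-r_j}.$$
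We call $w_j$ the *weight* of $j$. The cost is $\sum_jw_jx^{C_j}$, and any positive weights can occur. When choosing a heaviest or lightest job, we break ties by a fixed order of arrival.

Slot $t$ is the interval $(t-1,t]$. A job is *active* in slot $t$ if $r_j<t\le C_j$. The *backlog* at time $t$ is the work left after slot $t$ on jobs released before $t$.

We may assume that an algorithm never idles while a job is active, since we can simulate it and fill its unused slots without delaying any job. All schedules we consider then have the same backlog. We write ALG and OPT for an online and an optimal schedule, and also for their costs.

### 3.1 Naïve Algorithm

The naïve algorithm of [1] runs the job with the largest current penalty, which is the heaviest active job. It does not use lengths. Let $b(t)$ be the weight it runs in slot $t$, or $0$ if it idles.

For $\theta>0$, run the jobs of weight at least $\theta$ on their own, and cut the schedule whenever their backlog is zero. The job set $B$ of a resulting busy period is a **block**. Let $I_B$ be its interval of slots and $T_B$ its last slot. Every schedule finishes some job of $B$ at time $T_B$ or later. A schedule that finishes all of $B$ by $T_B$ runs $B$ in exactly the slots $I_B$. The naïve algorithm does this for every block.

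Lowering $\theta$ only enlarges and merges busy periods. Hence the blocks containing a given job form a chain. A block $B$ arises for $\theta$ in an interval $(\alpha_B,\beta_B]$, where $\beta_B$ is its least weight. With $D_B=\beta_B-\alpha_B$, we have
$$w_j=\sum_{B\ni j}D_B,\qquad b(t)=\sum_{B:\,t\in I_B}D_B. \tag{1}$$

We will need two more facts about the naïve schedule.

- **(B1)** The lightest job of $B$ runs only when no other job of $B$ is active, so its completion ends $I_B$. Thus $b(T_B)=\beta_B$, and distinct blocks have distinct last slots.
- **(B2)** A job released before $T_B$ and run after $T_B$ has weight at most $\alpha_B$. Indeed, the jobs of larger weight have no backlog at $T_B$.

Define $L_B=D_Bx^{T_B}$, $L=\sum_BL_B$ and $Q=\sum_tb(t)x^t$. By (1),
$$L\le \mathrm{OPT},\qquad Q=\sum_BD_B\sum_{t\in I_B}x^t\le gL. \tag{2}$$

**Theorem 1.** *For $x\ge2$, the naïve algorithm is $\frac{x}{x-1}$-competitive. No algorithm that learns a job's length only on completing it has a smaller ratio, even with randomness.*

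*Proof.* The naïve cost is at most $Q$, so (2) gives the upper bound.

For the lower bound, release $n$ jobs of weight $1$ at time $0$. Draw their lengths independently with $\Pr[p_j>k]=\varepsilon^k$, and let $T$ be the total length. Whatever the algorithm does, each slot completes a job with probability $1-\varepsilon$, independently of the past. The gaps between its completions are therefore independent, and each equals $1$ with probability $1-\varepsilon$. Hence
$$\mathbb E[\mathrm{ALG}/x^T]\ge\sum_{k=0}^{n-1}\big(q(1-\varepsilon)\big)^k.$$
Running the longest job last gives $\mathrm{OPT}/x^T\le1+gq^{\max_jp_j}$, whose expectation tends to $1$ as $n\to\infty$. A $\rho$-competitive algorithm thus has $\rho\ge1/(1-q(1-\varepsilon))$ for every $\varepsilon\in(0,1)$. ∎

### 3.2 Smith's Rule

A **relay** starts with job $0$, of weight $1$ and length $d$, released at time $0$. For $i=1,\dots,k$, job $i$ has weight $\theta_i$ and length $P$, and is released at time $(i-1)P$. All work ends at $T=kP+d$. Running the jobs in order, or leaving job $0$ for last, shows that
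$$\mathrm{OPT}/x^T\le\min\{\theta_k,\ 1+q^d\theta_k\}+o(1)\qquad(P\to\infty). \tag{3}$$

The exponential Smith's rule runs the job maximizing $w_j/(1-q^{p})$, where $p$ is its remaining length. We claim that its competitive ratio is unbounded for every $x\ge2$.

*Proof.* Take $\theta_i=\gamma^i$ with $1<\gamma<1/(1-q^d)$, and let $P$ be large. Inductively, job $i-1$ has $d$ units left when job $i$ arrives. It has the larger index, so it runs to completion. The rule therefore finishes job $k$ at time $T$ and pays at least $\gamma^kx^T$. By (3), letting $P\to\infty$ and then $k\to\infty$ shows that the ratio is at least $x^d$. Since $d$ is arbitrary, the claim follows. ∎

### 3.3 A Lower Bound for Deterministic Algorithms

The adversary first moves one unit of backlog onto nearly the heaviest job that the algorithm can ever be made to keep. Against still heavier arrivals, that unit is then stuck. The adversary repeats this with a second and a third unit.

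**Theorem 2.** *For $x\ge2$, every deterministic online algorithm has competitive ratio at least*
$$1+\frac1x+\frac1{x^3+x^2+x}.$$

*Proof.* Let ALG be $\rho$-competitive. The claimed bound is below $2$, so we may assume $\rho<x$. Fix $\varepsilon\in(0,1]$.

A *history* is a time $t$ together with a finite set of jobs released before $t$. It determines the schedule of ALG up to $t$. A *$k$-continuation* is a later history that adds only jobs released at or after $t$, and whose backlog is at least $k$ at each added time.

To *close* a history with weight $\theta$, release one last job of weight $\theta$ and length $P$ at time $t$. We divide costs by $x^T$, where $T$ is the end of all work, and let $P\to\infty$.

Let $H_0$ be the empty history at time $0$, and let $\theta_0=1$. For $k=1,2,3$, we construct a history $H_k$ and a number $\theta_k>\theta_{k-1}$ with the following property, which is vacuous for $k=0$.

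> **(P$_k$)** At the end of $H_k$, ALG has exactly $k$ unfinished jobs $u_1,\dots,u_k$. Each has one unit left, and $w_{u_i}\ge\theta_i/(1+\varepsilon)$. ALG runs none of them during any $k$-continuation whose new weights all exceed $\theta_k$.

Let $\mathcal E_k$ be the set of $k$-continuations of $H_{k-1}$ such that:

1. a *seed* job of length $k$ and weight $(1+\varepsilon)\theta_{k-1}$ is released at the end of $H_{k-1}$;
2. all new weights exceed $\theta_{k-1}$;
3. the final backlog is exactly $k$.

This set is nonempty: release the seed together with a unit job of the same weight, and wait. By (P$_{k-1}$), in each member ALG ends with $u_1,\dots,u_{k-1}$ and one unit of a new job. Let $\omega$ be the weight of that job.

We first bound $\omega$. Close the member with weight $\omega$. By (P$_{k-1}$), the last $k-1$ slots go to $u_1,\dots,u_{k-1}$. So ALG finishes a job of weight $\omega$ at $T-k+1$ and pays at least $q^{k-1}\omega$.

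An offline schedule can give the seed the lowest priority and the closing job the next lowest. Since the backlog stays at least $k$ until time $T-k$, the seed runs only in the last $k$ slots. The limiting cost is $(1+\varepsilon)\theta_{k-1}+q^k\omega$. Therefore
$$\omega\le\frac{2\rho\,\theta_{k-1}}{q^{k-1}(1-\rho q)}. \tag{4}$$

Let $\theta_k$ be the supremum of $\omega$ over $\mathcal E_k$. Choose $H_k\in\mathcal E_k$ with $\omega\ge\theta_k/(1+\varepsilon)$, and let $u_k$ be the corresponding job.

To prove (P$_k$), take a $k$-continuation of $H_k$ with new weights above $\theta_k$. The jobs $u_1,\dots,u_{k-1}$ do not run, by (P$_{k-1}$). Suppose that $u_k$ runs. Stop releasing jobs and wait until the backlog is $k$. This gives a member of $\mathcal E_k$ whose extra unit belongs to a job outside $H_k$. Its weight exceeds $\theta_k$, a contradiction.

Now close $H_k$ with weight $(1+\varepsilon)\theta_k$. ALG finishes the closing job at $T-k$ and then runs $u_1,\dots,u_k$ in some order. An offline schedule can leave for last either the closing job or any one seed. By the rearrangement inequality,
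$$\sum_{i=1}^kq^{i-1}\theta_i+q^k\theta_k\le\rho(1+\varepsilon)^2\min\Big\{\theta_k,\ \min_{1\le i\le k}(\theta_{i-1}+q^i\theta_k)\Big\}. \tag{5}$$

By (4), the $\theta_i$ are bounded independently of $\varepsilon$. Passing to a convergent subsequence gives (5) with $\varepsilon=0$. Rescale so that $\theta_1=1$, and write $\theta_2=1+y$ and $\rho=1+q+\delta$, where $y\ge0$. The cases $k=1,2,3$ give
$$\delta\ge0,\qquad \frac{y}{1+y}\ge q^2-\delta,$$
$$1+q+qy+q^2(1+q)\theta_3\le\rho\min\{1+q^2\theta_3,\ 1+y+q^3\theta_3\}.$$

View the right side minus the left side of the last inequality as a function of $\theta_3$. Its slope is $q^2\delta\ge0$ until the two terms of the minimum meet, and is negative afterwards. So the inequality also holds at the meeting point $q^2\theta_3=gy$. There it gives
$$qy\le\delta(1+gy)\le\delta(1+2y),$$
or equivalently $(q-\delta)\frac{y}{1+y}\le\delta$. If $\delta\ge q^2$, we are done. Otherwise $(q-\delta)(q^2-\delta)\le\delta$, and so $\delta\ge q^3/(1+q+q^2)$. ∎

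### 3.4 A Deterministic Algorithm That Matches to Third Order

The naïve ratio is $1+q+q^2+\cdots$. Its term $q^2$ comes from three consecutive completions of jobs of similar weight. We avoid this pattern by clearing single units early.

Let $x\ge3$ and $\lambda=1+q^2+2q^3$.

> **Algorithm.** In each slot, let $h$ be the heaviest active job, and let $W$ be the set of active jobs of weight greater than $w_h/\lambda$. Among the jobs of $W$ other than its lightest, run the heaviest one that has exactly one unit left. If there is none, run $h$.

Define
$$\eta=\sum_{k\ge1}(\lambda^k-1)q^k=\frac{(\lambda-1)q}{(1-q)(1-\lambda q)}=q^3+O(q^4).$$

**Theorem 3.** *For $x\ge3$, this algorithm, which uses job lengths, has competitive ratio at most*
$$1+q+g\big(q^4+(1+q^2+q^3)\eta\big)=1+\frac1x+\frac1{x^3}+O(x^{-4}).$$

The proof uses two lemmas and then three cases. At any moment, list the weights of the remaining units of released work. Call them $a_1\le\dots\le a_V$ for ALG and $b_1\le\dots\le b_V$ for the naïve algorithm.

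**Drift lemma.** *For every $\ell\le V$, we have $a_\ell\ge b_\ell$. Also, $a_\ell\le\lambda^{\ell-i}b_i$ for some $i\le\ell$.*

*Proof.* Let $n_a(\theta)$ and $n_b(\theta)$ count the entries below $\theta$ in the two lists. We maintain two invariants:

1. $n_a(\theta)\le n_b(\theta)$;
2. $n_a(\theta)\ge n_b(\theta)$ if no $a_i$ lies in $[\theta/\lambda,\theta)$.

A release adds the same entries to both lists, so it preserves both invariants. In a slot, $n_b(\theta)$ falls only if it equals $V$, so the first invariant is preserved.

For the second, suppose that ALG has no entry in $[\theta/\lambda,\theta)$ after the slot. If $a_V<\theta$ before the slot, then all its remaining entries are below $\theta$ and we are done. Otherwise, ALG ran a unit of weight at least $\theta$. For if it had run a lighter unit, the lightest job of $W$ would remain and have weight in $[\theta/\lambda,\theta)$. So $n_a(\theta)$ is unchanged and the interval was already empty, which preserves the second invariant.

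The first invariant gives $a_\ell\ge b_\ell$. Put $a_0=0$ and take the largest $i\le\ell$ with $a_i>\lambda a_{i-1}$. The second invariant at $\theta=a_i$ gives $b_i\ge a_i$. Hence $a_\ell\le\lambda^{\ell-i}a_i\le\lambda^{\ell-i}b_i$. ∎

Next we strengthen $\mathrm{OPT}\ge L$. Let $C_j^*$ denote completion times in OPT, and let $j_B$ be the job of block $B$ that OPT finishes last. Call $B$ **smooth** if

- $C^*_{j_B}=T_B$,
- $w_{j_B}<\lambda\beta_B$, and
- OPT finishes every other job of $B$ by $T_B-3$.

Call $B$ **rough** otherwise. For smooth $B$, put $R_B=q(w_{j_B}-\beta_B)x^{T_B}$. Let $S$ and $R$ be the sums of $L_B$ and $R_B$ over the smooth blocks.

**Surplus lemma.** $\mathrm{OPT}\ge(1+q^2)L-q^2S+R$.

*Proof.* Put $\kappa=1+q^2$. Each block bills its jobs as follows.

- A smooth block bills $L_B+R_B$ to $j_B$.
- A rough block with $C^*_{j_B}>T_B$ or $w_{j_B}\ge\lambda\beta_B$ bills $\kappa L_B$ to $j_B$.
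- Any other rough block bills $L_B$ to $j_B$, and bills $q^2L_B$ to another of its jobs that finishes at $T_B-2$ or later.

The bills add up to the claimed bound. Fix a job $j$ and let $X=x^{C_j^*}$. We show that $j$ is billed at most $w_jX$.

Since $\kappa q\le1$, a block $B\ni j$ bills $j$ at most $D_BX$, unless $j=j_B$ and $T_B=C_j^*$. If there is no such exceptional block, we are done by (1). Otherwise, by (B1), there is exactly one. Call it $B$.

The larger blocks bill $j$ at most $\alpha_BX$ in total. The smaller blocks containing $j$ end before $C^*_j$. They are therefore rough, and bill $j$ at most $\kappa q(w_j-\beta_B)X$ in total. It remains to check that the bill from $B$ exceeds $D_BX$ by at most
$$(1-\kappa q)(w_j-\beta_B)X.$$
The excess is zero, or $q(w_j-\beta_B)X$, or $q^2\beta_BX$ with $w_j\ge\lambda\beta_B$. Each is small enough, because $q\le\frac13$ implies $q\le1-\kappa q$ and $q^2\le(1-\kappa q)(\lambda-1)$. ∎

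*Proof of Theorem 3.* Let $a(t)$ be the weight that ALG runs in slot $t$, and let $F$ be its set of completion times. Put $\Delta(t)=\max\{a(t)-b(t),0\}\,x^t$. By (1),
$$\mathrm{ALG}\le\sum_BD_B\sum_{t\in F\cap I_B}x^t+\sum_{t\in F}\Delta(t). \tag{6}$$
Each block contributes at most $gL_B$ to the first sum.

To pay for the second sum, create a **token** $(u,k)$ of value $(\lambda^k-1)b(u)x^{u-k}$ for every slot $u$ and every $k\ge1$. The tokens have total value $\eta Q$.

At the start of slot $t$, the drift lemma gives $a(t)\le\lambda^{V-i}b_i$ for some $i$. The naïve algorithm runs its current units in decreasing order. So it runs unit $i$ in a slot $t+k$ with $k\ge V-i$, and $b(t+k)=b_i\le b(t)$. Thus $\Delta(t)$ is zero or at most the value of token $(t+k,k)$. Different slots use different tokens, which gives
$$\mathrm{ALG}\le gL+\eta Q. \tag{7}$$

We improve (7) at the smooth blocks. Call $B$ **isolated** if $\lambda^kb(T_B+k)<\beta_B$ for every $k\ge1$ such that the naïve job in slot $T_B+k$ was released before $T_B$.

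#### Case 1: Smooth and Not Isolated

For some $k\ge1$ we have $\beta_B\le\lambda^kb(T_B+k)$, and (B2) gives $\alpha_B\ge b(T_B+k)$. So $L_B$ is at most the value of token $(T_B+k,k)$. These tokens are distinct by (B1). The blocks in this case therefore have $\sum L_B\le\eta Q$, and we claim no saving from them.

#### Case 2: Smooth and Isolated, with at Most Two Slots

The block contributes at most $(1+q)L_B$ to (6). This saves at least $(q^2+q^3)L_B$ in (7).

#### Case 3: Smooth and Isolated, with at Least Three Slots

Write $T=T_B$, $\beta=\beta_B$ and $j=j_B$. Call a unit *heavy* if its weight is at least $\beta$. We claim that in every slot of $I_B$, ALG starts with as many heavy units as the naïve algorithm and runs one of them.

Let $\ell$ be the number of naïve units that are not heavy. These all run after $T$, with unit $i$ in slot $T+\ell-i+1$ or later. If $\ell\ge1$, the drift lemma and isolation give $\lambda a_\ell<\beta$. Also $a_{\ell+1}\ge b_{\ell+1}\ge\beta$. So the counts agree and every job of $W$ is heavy, which proves the claim.

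Since $B$ is smooth, OPT runs $B$ exactly in $I_B$ and runs $j$ in the last three slots. The common number of heavy units equals the released work of $B$ that OPT has left. It is at least four at the start of each slot $t$ with $r_j<t\le T-3$. It is three, two and one at the start of the last three slots.

Call an active job of ALG a *witness* if it has weight in $[\beta,w_j]$ and at least two units left. Job $j$ is a witness at its release. We claim that a witness exists from then until the start of slot $T-2$.

Otherwise, in some slot $t\le T-3$, ALG runs the only witness, which has exactly two units left. By the rule, this job is $h$. There are at least two other heavy units. Their weights are at most $w_h$ and they do not form a witness, so they belong to distinct jobs with one unit left. These jobs lie in $W$, since $w_h\le w_j<\lambda\beta$. At least one of them is not the lightest in $W$, so ALG would run a job with one unit left. This is a contradiction.

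ALG therefore spends two of the slots $T-2,T-1,T$ on one witness, and it completes a job at $T$. So at most one of $T-2$ and $T-1$ lies in $F$. This saves at least $q^2L_B$ in the first sum of (6).

Suppose that $T-1\in F$. Then the job run in slot $T-2$ had at least two units left, so it is both the witness and the heaviest job. Hence $a(T-1)\le w_j$, and $\Delta(T-1)\le R_B$ because $b(T-1)\ge\beta$. In all cases, then, we can pay for slot $T-1$ with $R_B$ instead of a token.

No other slot can use token $(T,1)$. Its value is $(\lambda-1)q\beta x^T\ge q^3L_B$. Altogether, this case saves at least $(q^2+q^3)L_B-R_B$.

#### Combining the Cases

The blocks in Cases 2 and 3 have $\sum L_B\ge S-\eta Q$. Hence
$$\mathrm{ALG}\le gL+\eta Q-(q^2+q^3)(S-\eta Q)+R.$$
The surplus lemma gives
$$(1+q)\mathrm{OPT}\ge(1+q+q^2+q^3)L-(q^2+q^3)S+R.$$
Subtracting cancels both $S$ and $R$:
$$\mathrm{ALG}-(1+q)\mathrm{OPT}\le gq^4L+(1+q^2+q^3)\eta Q.$$
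The theorem now follows from (2). ∎

## 4 A Randomized Modification

### 4.1 The Algorithm

With randomness, the algorithm can hide the weight at which it stops finishing old jobs.

**Theorem 4.** *Let $x\ge2$, and let lengths be known at release. Against an oblivious adversary, there are randomized algorithms with competitive ratios at most*
$$\frac{g-1}{\ln g}\qquad\text{and}\qquad(1+3q^2)\Big(1+\frac qe+7q^2\Big)=1+\frac1{ex}+O(x^{-2}).$$

The first ratio is less than $(g+1)/2\le1+q$. By Theorem 2, randomness therefore helps for every $x\ge2$.

*Proof.* We first separate the weights into classes. Fix $\Lambda\ge g$, draw $U$ uniformly from $[0,1)$, and let $\gamma_i=\Lambda^{i+U}$ for $i\in\mathbb Z$. Raise every weight in $(\gamma_i/g,\gamma_i)$ to $\gamma_i$. In expectation, this multiplies each weight by
$$1+\frac1{\ln\Lambda}\int_0^{\ln g}(e^u-1)\,du=1+\frac{g-1-\ln g}{\ln\Lambda}. \tag{8}$$
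The expected optimum grows by at most this factor, and no schedule becomes cheaper. From now on, weights and OPT refer to the rounded instance. Class $i$ consists of the weights in $[\gamma_i,\gamma_{i+1}/g]$.

We claim that OPT always serves the highest active class. Suppose it runs job $\ell$ in slot $t$ while a job $h$ with $w_h\ge gw_\ell$ is active. Swap slots $t$ and $C_h^*$. Job $h$ saves at least $(1-q)w_hx^{C_h^*}\ge w_\ell x^{C_h^*}$, and job $\ell$ loses strictly less. This contradicts optimality.

Our algorithms also serve the highest active class. So each class has the same slots and the same backlog in ALG and OPT.

For the first ratio, take $\Lambda=g$, so that each class has a single weight. Within a class, run the job of shortest remaining length. This rule minimizes the number of unfinished jobs at every time [13], and that fact applies after deleting the slots of higher classes. The schedule is therefore optimal for the rounded weights, and (8) equals $(g-1)/\ln g$.

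For the second ratio, take $\Lambda=2$. Since $g-1-\ln g\le2q^2$, the factor (8) is at most $1+3q^2$. Cut each class's schedule into *periods* at the times when its backlog is zero. Independently of $U$, draw $Z\in[0,1]$ with $\Pr[Z\le z]=e^{z-1}$ for $0\le z\le1$. Integration gives $\mathbb EZ=1/e$ and
$$\mathbb E\min\{z,Z\}+\Pr[Z<z]\le\min\{z,1\}+\frac1e\qquad(z\ge0). \tag{9}$$

> **Rule within a class.** Let $m$ be the least weight released so far in the current period, and let $\tau=(1+qZ)m$. The *reserve* is the lightest active job that has weight at most $\tau$ and at least two units left. If there is none, the reserve is the lightest active job. Run the heaviest active job other than the reserve, and run the reserve only when it is alone.

The periods do not depend on $Z$. Fix one, with last slot $T$, and consider only its jobs. If slot $T-1$ also belongs to the period, let $y$ be the larger weight that OPT runs in slots $T-1$ and $T$. We need three facts.

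**(a)** *The reserve always has weight at most $\tau$. In particular, so does the job finished at $T$.*

Whenever $m$ is set or lowered, the new job has weight at most $\tau$. Between these times, the reserve cannot finish without ending the period. So an active job of weight at most $\tau$ always exists.

**(b)** *If slot $T-1$ belongs to the period, ALG runs a weight of at most $(1+q)y$ in it.*

Call such weights *light*. We show that ALG's remaining light work is always at least OPT's remaining work of weight at most $y$, counting only released jobs. Releases preserve this inequality, and it is trivial until a weight of at most $y$ has been released. After that, the reserve is light by (a). So ALG runs a light job only if all active jobs are light, and then its light work is the whole backlog. This proves the inequality. At the start of slot $T-1$, all of OPT's work has weight at most $y$, so all of ALG's work is light.

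**(c)** *Suppose OPT runs one job $j$ in both $T-1$ and $T$, and $w_j$ is at most the final value of $\tau$. Then ALG also runs one job, of weight at most $w_j$, in both slots.*

The threshold $\tau$ only decreases. So at $r_j$, the reserve has weight at most $w_j$ and at least two units left. This remains true until the start of slot $T-1$. Indeed, the reserve runs only when it holds the whole backlog, and the backlog is at least two after every slot $t$ with $r_j<t\le T-2$. At the start of slot $T-1$, exactly two units remain.

Now let $m$ and $\tau$ have their final values, and divide all costs by $x^T$. Every weight in the period is at most $2m$. So ALG's completions before $T-1$ cost at most $2mgq^2\le4q^2m$. We compare the last two slots in three cases.

1. **Slot $T-1$ is not in the period.** OPT pays at least $m$. By (a), ALG pays at most $\mathbb E\tau=m+qm/e$ in expectation.

2. **OPT runs different jobs of the period in $T-1$ and $T$.** Both finish, so OPT pays at least $m+qy$. By (a) and (b), ALG pays at most $m+qm/e+qy+2q^2m$ in expectation.

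3. **OPT runs one job in both slots.** Write its weight as $y=(1+qz)m$. If $z\le Z$, ALG pays at most $y$ by (c). Otherwise it pays at most $\tau+q(1+q)y$. By (9), its expected cost is at most
$$m+qm\Big(\min\{z,1\}+\frac1e+qz\Big)+q^2y\le y+\frac{qm}e+3q^2m,$$
where we used $\min\{z,1\}+qz\le z+q$. OPT pays at least $y$.

In each case, ALG's expected cost for the period exceeds OPT's by at most $(q/e+7q^2)m$, and OPT pays at least $m$. Summing over the periods and applying (8) proves the theorem. ∎

### 4.2 A Lower Bound That Matches to First Order

**Theorem 5.** *For $x\ge2$, every randomized online algorithm has competitive ratio at least*
$$\frac1{1-q(1-q)^x}=1+\frac1{ex}+O(x^{-2}),$$
*even against an oblivious adversary.*

*Proof.* Fix $n$. Let $\theta_i=g^{i/n}$ for $0\le i\le n$, and let $\theta_{n+1}=g^2$. We use the relay with $d=1$ and these weights, stopped after a random number $K$ of long jobs. With $\pi=x(1-g^{-1/n})\in(0,1]$, set
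$$\Pr[K=k]=\pi(1-\pi)^{k-1}\quad(1\le k\le n),\qquad\Pr[K=n+1]=(1-\pi)^n.$$
Divide the costs of each instance by its own $x^T$, where $T=KP+1$. This does not change any ratio.

Consider a deterministic algorithm. At time $kP$ it holds exactly one unit. If that unit belongs to job $k$, its cost when $K=k$ is at least $\theta_k$. If the unit belongs to a job $i<k$, then job $k$ ran without interruption and finished at $kP$. The cost is then at least $\theta_i+q\theta_k$. For $k\le n$, both bounds are at least $\theta_k$, because $\theta_k\le g$.

For $0\le i\le n$, define
$$\phi_i(k)=\begin{cases}\theta_k,&k\le i,\\ \theta_i+q\theta_k,&k>i.\end{cases}$$
Since $g+qg^2=g^2$, we have $\phi_n(k)=\theta_k$ for all $k$. Let $i$ be the job that the algorithm holds at time $(n+1)P$ on the longest relay. It also holds job $i$ at every time $kP$ with $i<k\le n+1$. So its cost is always at least $\phi_{\min\{i,n\}}(K)$.

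For $i<n$, the choice of $\pi$ gives
$$\mathbb E[\phi_{i+1}(K)-\phi_i(K)]=\Pr[K>i]\,(\theta_{i+1}-\theta_i-\pi q\theta_{i+1})=0.$$
Thus all the $\phi_i(K)$ have the same mean $\mu$. Comparing $\phi_0$ with $\phi_n$ gives $1+q\mu=\mu$, so $\mu=g$. Every deterministic algorithm, and hence every randomized one, has expected cost at least $g$.

By (3), and since $1+qg^2=\theta_{n+1}-qg$, the expected optimum is at most
$$\mathbb E\theta_K-qg(1-\pi)^n+o(1)=g\big(1-q(1-\pi)^n\big)+o(1).$$
Let $P\to\infty$ and then $n\to\infty$. Since $(1-\pi)^n\to g^{-x}=(1-q)^x$, the bound follows. ∎

## 5 Conclusion & Further Research

We examined how far the ratio $2+\frac1{x-1}$ of [1] can be lowered for exponential jobs with a common base on one machine. With hidden lengths, the limit is exactly $\frac{x}{x-1}$, and the naïve algorithm attains it. With known lengths, the limit is $1+x^{-1}+x^{-3}+O(x^{-4})$ for deterministic algorithms and $1+\frac1{ex}+O(x^{-2})$ for randomized ones.

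We have not determined these last two ratios exactly at any fixed base. At $x=2$, our results place the deterministic ratio in $[11/7,\,2]$ and the randomized ratio in $[8/7,\,1/\ln2]$, compared with the earlier bound of $3$. Theorems 2 and 5 also use starting penalties that differ by unbounded factors. It would be interesting to know the best ratios when all starting penalties are equal.
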